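# A short proof of the optimal rate of the Monteiro–Svaiter–Nesterov method, and the total cost of its search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tensor method of Gasnikov et al. (2018) for a convex function on $\mathbb R^n$ that has a minimizer and a Lipschitz $p$-th derivative, $p\ge2$. The Lipschitz constant is known and the auxiliary problems are solved exactly. We derive the rate $N^{-(3p+1)/2}$ from the usual energy inequality by comparing arithmetic and geometric means. The extremal problem and the nonlinear recursion of the earlier proofs are not needed. The original theorem also asserts, on heuristic grounds, that an iteration needs $O(1)$ auxiliary problems on average. A separate argument proves this for the unmodified method with warm-started bisection, in the following sense: the total number of auxiliary problems needed for accuracy $\varepsilon$ is within a factor, depending only on $p$, of the worst-case number of iterations.

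## Introduction

Consider the problem $f(x)\to\min_{x\in\mathbb R^n}$, where $f$ is convex and, for an integer $p\ge2$ and a known $M_p>0$,
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|,\qquad x,y\in\mathbb R^n. \tag{1}$$
Vectors carry the Euclidean norm and tensors the induced operator norm. Let $x_*$ be a minimizer and let $u^0$ be the starting point, which we assume is not a minimizer. Put
$$R=\|u^0-x_*\|,\qquad \delta(x)=f(x)-f(x_*),\qquad q=\frac{3p+1}2 .$$

Our aim is a simple proof of Theorem 1 of [Gasnikov et al., 2018]. The main observation is that the step condition of the method bounds from below a product of two quantities, each of which has a controlled sum. After $N$ iterations, averaging gains $N^{p+1}$ from the first and $N^{(p-1)/2}$ from the second. Together they give $N^q$.

## Statement of the hypothesis

Let
$$N_\varepsilon=1+\left(M_pR^{p+1}/\varepsilon\right)^{1/q}. \tag{2}$$
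In high dimension, a deterministic method of order $p$ needs $\Omega(N_\varepsilon)$ oracle calls in the worst case to reach $\delta\le\varepsilon$ [Arjevani et al., 2019]. The hypothesis addressed in [Gasnikov et al., 2018] is that this bound is attained. Their method extends that of [Monteiro, Svaiter, 2013], and their theorem states that $O(N_\varepsilon)$ iterations suffice, with $O(1)$ auxiliary problems per iteration on average.

The second assertion is supported there by an expectation about typical behaviour. The later version [Gasnikov et al., 2019] refers instead to the logarithmic search bounds of [Bubeck et al., 2019; Jiang et al., 2019]. The logarithm was removed in [Carmon et al., 2022; Kovalev, Gasnikov, 2022] by changing the method. Here the method is left unchanged.

## Scheme of the optimal method

For a centre $x$ and $L\ge0$, the auxiliary problem is
$$\Omega(h)+\frac L2\|h\|^2+\frac{pM_p}{(p+1)!}\|h\|^{p+1}\to\min_h,\qquad \Omega(h)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x)[h]^j. \tag{3}$$
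This is Nesterov's tensor step for $f+\frac L2\|\cdot-x\|^2$. The objective is coercive, so a solution $h$ exists. Write
$$z=x+h,\qquad r=\|h\|,\qquad g=\nabla f(z),\qquad \mu=M_pr^{p-1}/p!.$$

**Proposition 1** (see [Nesterov, 2018]). *Problem (3) is convex, is $L$-strongly convex if $L>0$, and*
$$\|g+(L+p\mu)h\|\le\mu r. \tag{4}$$

*Proof.* Taylor's formula, (1) and convexity of $f$ give $\nabla^2\Omega(h)\succeq-\frac{M_p}{(p-1)!}\|h\|^{p-1}I$ for every $h$. The Hessian of the last term of the objective is at least $\frac{M_p}{(p-1)!}\|h\|^{p-1}I$, which proves the convexity claims. At a solution, $\nabla\Omega(h)=-(L+p\mu)h$, and Taylor's formula gives $\|g-\nabla\Omega(h)\|\le\mu r$. ∎

A *trial* with parameter $L>0$ from a state $(A,y,u)$ computes $a>0$, $B$, $\tau$ and $x$ from
$$La^2=A+a=B,\qquad \tau=a/B,\qquad x=(Ay+au)/B, \tag{5}$$
solves (3), and evaluates $\rho=2(p+1)\mu/L$. Note that $La\tau=LB\tau^2=1$.

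**Algorithm 1 (Monteiro–Svaiter–Nesterov method).** Set $A_0=0$ and take any $y^0$. For $k=0,1,\dots$:

1. Choose $L_k>0$ whose trial from $(A_k,y^k,u^k)$ satisfies
$$1/2\le\rho\le1. \tag{6}$$
2. Set $A_{k+1}=B$, $\ y^{k+1}=z$, $\ u^{k+1}=u^k-ag$.

We write $\tau_k,r_k,h^k$ for the values in the accepted trial, and put $d_k=r_k/\tau_k$. The next procedure is a precise version of the search sketched in [Gasnikov et al., 2018].

**Algorithm 2 (search for $L_k$).** Before the first iteration, solve (3) with $x=u^0$, $L=0$, and put $L_{-1}=2(p+1)\mu$. In iteration $k$, proceed as follows and stop as soon as (6) holds.

1. Start at $L=L_{k-1}$. Double $L$ if $\rho>1$ and halve it if $\rho<1/2$, until two consecutive trials give a bracket $L'<L''$ with $\rho(L')>1$ and $\rho(L'')<1/2$.
2. Bisect the bracket repeatedly at $\sqrt{L'L''}$, preserving these two inequalities.

By strong convexity, the solution of (3) is unique and $r\le\|\nabla f(x)\|/L$, where $x\in[y,u]$. Hence $\rho$ is continuous in $L$ and tends to $0$ as $L\to\infty$. Doubling and bisection therefore terminate. Halving may continue forever, and the last assertion of the theorem covers this case too.

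**Theorem 1.** *Let $f$ be convex, have a minimizer and satisfy (1) with $p\ge2$. Let the problems (3) be solved exactly.*

*(a) For any choice of the $L_k$ in Algorithm 1, after $N\ge1$ iterations*
$$\delta(y^N)\le\frac{c_pM_pR^{p+1}}{N^{(3p+1)/2}},\qquad c_p=\frac{2(p+1)^{p+2}}{p!}\Big(\frac43\Big)^{(p-1)/2}.$$
*In particular, $O(N_\varepsilon)$ iterations give $\delta(y^N)\le\varepsilon$.*

*(b) Suppose Algorithm 2 is used. Let $T_N$ be the total number of problems (3) solved by the end of the first $N$ iterations. Then, with $C_p$ depending only on $p$,*
$$\delta(y^N)\le\frac{C_pM_pR^{p+1}}{T_N^{(3p+1)/2}}.$$
*Moreover, for every $\varepsilon>0$, one of the first $C_pN_\varepsilon$ trials produces a point $z$ with $\delta(z)\le\varepsilon$.*

Thus $O(1)$ auxiliary problems are solved per iteration of the budget (2). This is the meaning we give to "on average". We do not assert $T_N=O(N)$ for runs that converge faster than the worst case.

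For $p=2,3$, the original theorem adds the cost $\widetilde O(n^{2.37})$ of one problem (3), taken from [Nesterov, Polyak, 2006; Nesterov, 2018]. We do not reprove this bound for the subproblem solver. It carries over because (3) is the same problem.

## Discussion of the results

Part (a) is the statement proved in [Gasnikov et al., 2018; 2019]. After the energy inequality, that proof takes four steps:

1. It bounds $\sqrt{A_N}$ from below by a multiple of $\sum L_k^{-1/2}$.
2. It bounds a weighted sum of powers of the $L_k$.
3. It minimizes the first sum subject to the second bound, using Lagrange multipliers.
4. It solves the resulting nonlinear recursion for $A_N$ by induction.

Below, these steps are replaced by inequality (9) and its geometric mean. The constant also improves, from $e^{\Theta(p^2)}$ in [Gasnikov et al., 2019] to $e^{O(p)}$. The energy inequality is due to Monteiro and Svaiter, and its proof is included.

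The closest argument is Lemma 2.2 of [Dorn, 2026], the shortest earlier proof of this rate that we know. It also tracks the increments of $A_k^{1/(p+1)}$. It concerns a different method, which uses the damping of [Carmon et al., 2022] and weights tuned to $R$ and $N$, and it counts damped and undamped steps separately. A related count for $p=2$ appears in [Agafonov et al., 2026]. Our proof of (a) needs no damping, tuning or division into cases, and applies to Algorithm 1 itself.

Part (b) takes longer, and (a) does not depend on it. We know of no earlier proof of (b). If one may change the method, Dorn's lemma is a shorter route to the same oracle complexity. Two ingredients of our argument have earlier relatives. The count $(R/r)^{2/3}$ for steps of length $r$ is familiar from [Carmon et al., 2020]. Bounding decreases by convexity and then telescoping is used, for second differences of function values, in Lemma 4.2 of [Dorn, 2026].

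## Proof of the main Theorem 1

### The number of iterations

**Lemma 1** (see [Monteiro, Svaiter, 2013]). *Every trial with $\rho\le1$ satisfies*
$$2B\delta(z)+\|u-ag-x_*\|^2+\tfrac34(r/\tau)^2\le2A\delta(y)+\|u-x_*\|^2. \tag{7}$$

*Proof.* By (5), $a(u-x_*)=A(z-y)+a(z-x_*)-Bh$. Convexity of $f$ then gives
$$a\langle g,u-x_*\rangle\ge B\delta(z)-A\delta(y)-B\langle g,h\rangle .$$
By (4), $\|g+Lh\|\le(p+1)\mu r\le Lr/2$, so
$$2B\langle g,h\rangle+a^2\|g\|^2=\frac BL\left(\|g+Lh\|^2-L^2r^2\right)\le-\tfrac34LBr^2=-\tfrac34(r/\tau)^2 .$$
Expand $\|u-ag-x_*\|^2$ and substitute these two inequalities. ∎

*Proof of (a).* Summing (7) over the accepted trials gives
$$\delta(y^N)\le\frac{R^2}{2A_N},\qquad \sum_{k<N}d_k^2\le\frac43R^2. \tag{8}$$
Let $b_k=A_{k+1}^{1/(p+1)}-A_k^{1/(p+1)}$, so that $\sum_{k<N}b_k=A_N^{1/(p+1)}$. Since $A_k=(1-\tau_k)A_{k+1}$, Bernoulli's inequality gives $\tau_kA_{k+1}^{1/(p+1)}\le(p+1)b_k$.

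The condition $\rho\ge1/2$ reads $L_k\le Hr_k^{p-1}$, where $H=4(p+1)M_p/p!$. Therefore
$$1=L_kA_{k+1}\tau_k^2\le HA_{k+1}\tau_k^{p+1}d_k^{p-1}\le H\big((p+1)b_k\big)^{p+1}\big(d_k^2\big)^{(p-1)/2}. \tag{9}$$
Take the geometric mean over $k<N$, and bound the geometric means of $b_k$ and $d_k^2$ by their arithmetic means:
$$1\le HA_N\Big(\frac{p+1}N\Big)^{p+1}\Big(\frac{4R^2}{3N}\Big)^{(p-1)/2}. \tag{10}$$
Together with the first inequality in (8), this is (a). ∎

### The number of auxiliary problems

From now on, $X\lesssim Y$ means $X\le CY$ with $C>0$ depending only on $p$. We write $\asymp$ for a two-sided bound and $O(Y)$ for a vector of norm $\lesssim Y$. Fix $N\ge1$ and put $K=(M_pR^{p-1}A_N)^{1/q}$. Inequality (10) says that $N\lesssim K$. By (8), the first assertion of (b) will follow from
$$T_N\lesssim K. \tag{11}$$

A long bisection reveals a sharp rise in the slope of $f$ along the direction of motion (Lemma 2). By convexity, this slope can fall back only as far as the direction changes (Lemma 3). Since (8) limits the changes of direction, long bisections are rare.

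Put $w^k=A_k(u^k-y^k)$. A trial in iteration $k$ has centre $x=u^k-w^k/B$, and the accepted trial gives $w^{k+1}=w^k-B(ag+h)$. Since $\|g\|\le\frac32Lr$ whenever $\rho\le1$,
$$w^0=0,\qquad \|w^{k+1}-w^k\|\le\tfrac52A_Nd_k\quad(k<N). \tag{12}$$
Also, (5) and (6) give
$$\tfrac12L_k^{-1/2}\le\sqrt{A_{k+1}}-\sqrt{A_k}\le L_k^{-1/2},\qquad L_k\asymp M_pr_k^{p-1}. \tag{13}$$

Let $\nu_k$ be the number of bisection trials in iteration $k$. If $\nu_k\ge1$, the last bracket contains $L_k$ and has endpoint ratio at most $1+2^{1-\nu_k}$. By continuity, it contains parameters $L_k^+<L_k^-$ with $\rho=1$ and $\rho=1/2$, respectively. These two trials are used only in the analysis, and we mark their data by $\pm$. They satisfy $r_k^\pm\asymp r_k$ and $\|g_k^\pm\|\lesssim M_pr_k^p$.

As $L$ increases, $a$ decreases and $La=1+A/a$ does not decrease. So $a$ varies over the last bracket by a factor of at most $1+2^{1-\nu_k}$. Hence
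$$B_k^+>B_k^-,\qquad \left|1/B_k^\pm-1/A_{k+1}\right|\lesssim2^{-\nu_k}\tau_k/A_{k+1}. \tag{14}$$
Below, $\nu_*$ is a sufficiently large integer depending only on $p$.

**Lemma 2.** *If $\nu_k\ge\nu_*$, then $\langle g_k^+-g_k^-,w^k\rangle\gtrsim2^{\nu_k}r_k^2/\tau_k^3$.*

*Proof.* Drop the index $k$ and write $L=L^+$, $r=r^+$, $\kappa=L^-/L^+$, $\lambda^\pm=L^\pm+p\mu^\pm$. Then
$$\mu^+=\frac L{2p+2},\qquad \mu^-=\frac{\kappa L}{4p+4},\qquad r^-=(\kappa/2)^{1/(p-1)}r .$$
In particular, $\lambda^++\lambda^-\ge5L/2$. At $\kappa=1$ these expressions satisfy the strict inequalities
$$\lambda^+>\lambda^-,\qquad r-r^->\frac{2r}{3p},\qquad \mu^+r+\mu^-r^-<\frac{3Lr}{4p}.$$
The second uses $1-2^{-1/(p-1)}\ge\ln2/(p-1+\ln2)$. Since $1<\kappa\le1+2^{1-\nu_*}$, all three hold when $\nu_*$ is large.

For $\Delta=h^+-h^-$ we thus have $\|\Delta\|\ge2r/(3p)$ and
$$\langle\lambda^+h^+-\lambda^-h^-,\Delta\rangle=\frac{\lambda^++\lambda^-}2\|\Delta\|^2+\frac{\lambda^+-\lambda^-}2\big(r^2-(r^-)^2\big)\ge\frac54L\|\Delta\|^2 .$$
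Now $z^+-z^-=(1/B^--1/B^+)w+\Delta$. Monotonicity of $\nabla f$, followed by (4), gives
$$\Big(\frac1{B^-}-\frac1{B^+}\Big)\langle g^+-g^-,w\rangle\ge-\langle g^+-g^-,\Delta\rangle\ge\|\Delta\|\Big(\frac54L\|\Delta\|-\frac{3Lr}{4p}\Big)\ge\frac{Lr^2}{18p^2}.$$
It remains to apply (14) and $L_kA_{k+1}=\tau_k^{-2}$. ∎

**Lemma 3.** *Let $k<j<N$, $\ \nu_k,\nu_j\ge\nu_*$, and $r_k,r_j\in[r,2r)$ for some $r>0$. Then*
$$\langle g_k^+,w^k\rangle-\langle g_j^-,w^j\rangle\lesssim M_pr^pD,\qquad D=A_N\sum_{l=k}^{j-1}d_l .$$

*Proof.* For $l\ge1$ put $\sigma_l=1/A_l-1/A_{l+1}=\tau_l/A_l$. Then
$$x_j^--y^{k+1}=\sum_{k<l<j}\sigma_l\Big(w^l+\frac{h^l}{\sigma_l}\Big)+\Big(\frac1{A_j}-\frac1{B_j^-}\Big)w^j .$$
The coefficients are positive and sum to $s=1/A_{k+1}-1/B_j^-$. Each vector they multiply equals $w^k+O(D)$, by (12) and $\|h^l\|/\sigma_l=A_ld_l$. Also $z_k^+-y^{k+1}=s'w^k+O(r)$, where $s'=1/A_{k+1}-1/B_k^+$. Hence
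$$z_j^--z_k^+=(s-s')w^k+O(sD+r).$$

Since $L_j^-\asymp L_k$, we have
$$B_j^--A_{k+1}\ge a_j^-=(B_j^-/L_j^-)^{1/2}\gtrsim(A_{k+1}/L_k)^{1/2}=\tau_kA_{k+1},$$
and therefore $s\gtrsim\tau_k/A_{k+1}$. This gives $r\le\tau_kd_k\lesssim sD$. By (14), it also gives $|s'|\le s/2$ when $\nu_*$ is large.

So $z_j^--z_k^+$ is a positive multiple of a vector $w^k+O(D)$. Monotonicity of $\nabla f$ yields $\langle g_k^+-g_j^-,w^k\rangle\lesssim M_pr^pD$. Finally, $w^j=w^k+O(D)$ by (12). ∎

*Proof of (b).* Define the *scale* $i_k\in\mathbb Z$ of iteration $k$ by $2^{i_k}\le r_kK^{3/2}/R<2^{i_k+1}$. Let $m=m(i,\nu)$ be the number of iterations $k<N$ with $i_k=i$ and $\nu_k\ge\nu$, and put $r=2^iRK^{-3/2}$.

By (13), the $t$-th of these iterations has $1/\tau_k=(L_kA_{k+1})^{1/2}\gtrsim t$. Using $A_{k+1}\le A_N$ for the first bound below and (8) for the second, we get
$$m^2\lesssim M_pr^{p-1}A_N=2^{(p-1)i}K^2,\qquad m^3\lesssim R^2/r^2=2^{-2i}K^3 .$$
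Thus, for all $i$ and $\nu\ge0$,
$$m(i,\nu)\lesssim2^{-|i|/2}K. \tag{15}$$

If $\nu\ge\nu_*$, sum Lemma 2 over the same iterations. Apply Lemma 3 to each consecutive pair, and bound the two remaining end terms by (12):
$$2^\nu r^2m^4\lesssim\sum_k\langle g_k^+-g_k^-,w^k\rangle\lesssim M_pr^pA_N\sum_{l<N}d_l\lesssim M_pr^pA_NR\sqrt K .$$
The last step uses the Cauchy–Schwarz inequality, (8) and $N\lesssim K$. Therefore
$$m(i,\nu)\lesssim2^{((p-2)i-\nu)/4}K\qquad(\nu\ge\nu_*). \tag{16}$$
Use (15) for $\nu\le\nu_*+p|i|$ and (16) for larger $\nu$. The total number of bisection trials is
$$\sum_{k<N}\nu_k=\sum_i\sum_{\nu\ge1}m(i,\nu)\lesssim K\sum_i(1+|i|)2^{-|i|/2}\lesssim K .$$

Next we count the trials in step 1 of Algorithm 2. Iteration $k$ has at most $2+|\log_2(L_k/L_{k-1})|$ of them. For $k\ge1$ this is $\lesssim1+|i_k|+|i_{k-1}|$ by (13), and $\sum_{k<N}(1+|i_k|)\lesssim K$ by (15).

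For $k=0$, all trials have centre $u^0$. Adding the penalty $\frac L2\|h\|^2$ cannot lengthen the minimizer, so the first trial has $\rho\le1$, and $L_0\le L_{-1}$. For the initial problem with $L=0$, inequality (4) and $\langle g,z-x_*\rangle\ge0$ give
$$(p-1)\mu r^2\le-\langle g,h\rangle\le\langle g,u^0-x_*\rangle\le(p+1)\mu rR .$$
Its step length is thus at most $3R$, so $L_{-1}\lesssim M_pR^{p-1}$. It follows that $\log_2(L_{-1}/L_0)\lesssim1+|i_0|+K\lesssim K$. This proves (11).

It remains to prove the last assertion of (b). Put $L_\varepsilon=\varepsilon/R^2$. By (7), any trial with $\rho\le1$ has $\delta(z)\le R^2/(2B)\le LR^2/2$. Such a trial therefore reaches accuracy $\varepsilon$ if $L\le2L_\varepsilon$. We may assume $L_{-1}>2L_\varepsilon$, since otherwise the first trial suffices.

Let $N\ge0$ be the largest index for which $A_N$ is defined and $A_N<1/(2L_\varepsilon)$. It exists by (10). Then $T_N\lesssim N_\varepsilon$ by (11), with $T_0=1$. Also $L_{N-1}>2L_\varepsilon$, because $L_{N-1}\ge1/A_N$ when $N\ge1$. There are two possibilities for the next search.

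- It ends with $L_N\ge L_\varepsilon$. Then $A_{N+1}\lesssim1/L_\varepsilon$ by (13), so $T_{N+1}\lesssim N_\varepsilon$ by (11). By (8) and the maximality of $N$, $\delta(y^{N+1})\le\varepsilon$.
- It ends with $L_N<L_\varepsilon$, or never ends. Then it halves down to some $L\in(L_\varepsilon,2L_\varepsilon]$ and finds $\rho<1/2$ there, so this trial has $\delta(z)\le\varepsilon$. We have $L_{N-1}\lesssim M_pR^{p-1}$, by (8) and (13) if $N\ge1$ and by the bound above if $N=0$. Hence this trial is reached after $\lesssim1+\log N_\varepsilon$ halvings.

In both cases the total number of trials is $\lesssim N_\varepsilon$. ∎

## References

- Agafonov A., Ashabokov A., D'yakonov A., Takáč M., Gasnikov A., Kamzolov D. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.
- Arjevani Y., Shamir O., Shiff R. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming* 178 (2019), 327–360.
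- Bubeck S., Jiang Q., Lee Y. T., Li Y., Sidford A. Near-optimal method for highly smooth convex optimization. *COLT*, 2019, 492–507.
- Carmon Y., Jambulapati A., Jiang Q., Jin Y., Lee Y. T., Sidford A., Tian K. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Carmon Y., Hausler D., Jambulapati A., Jin Y., Sidford A. Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371, 2022.
- Dorn Y. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.
- Gasnikov A. V. et al. The global rate of convergence for optimal tensor methods in smooth convex optimization (in Russian). *Computer Research and Modeling* 10:6 (2018), 737–753.
- Gasnikov A., Dvurechensky P., Gorbunov E., Vorontsova E., Selikhanovych D., Uribe C. A. Optimal tensor methods in smooth convex and uniformly convex optimization. *COLT*, 2019, 1374–1391; arXiv:1809.00382.
- Jiang B., Wang H., Zhang S. An optimal high-order tensor method for convex optimization. *COLT*, 2019, 1799–1801; arXiv:1812.06557.
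- Kovalev D., Gasnikov A. The first optimal acceleration of high-order methods in smooth convex optimization. arXiv:2205.09647, 2022.
- Monteiro R. D. C., Svaiter B. F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23 (2013), 1092–1125.
- Nesterov Yu. Implementable tensor methods in unconstrained convex optimization. CORE Discussion Paper 2018/05; *Mathematical Programming* 186 (2021), 157–183.
- Nesterov Yu., Polyak B. T. Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108 (2006), 177–205.
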